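# Graph-independent robust time-varying formation design for linear multi-agent systems on fixed digraphs: Solvability conditions and minimal observer order

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a single linear protocol can hold a feasible time-varying formation to any prescribed accuracy on all fixed digraphs with a spanning tree and in-degrees at most one, whatever their size. The agents are identical and controllable, have unconstrained inputs, and suffer bounded matched disturbances. They measure, without error, relative states and local signals of the kind used by an extended state observer. They exchange no protocol states, and the formation center must keep its free dynamics. Firstly, a time-invariant protocol exists if and only if the agent has no eigenvalue in the open right half-plane and no imaginary eigenvalue whose algebraic multiplicity exceeds the number of inputs. Then, for single-input agents, the disturbance transfer function of any such protocol is shown to need a triple zero at each undamped center mode, and an observer with three copies of these modes suffices. Furthermore, a periodic protocol exists if and only if there is no eigenvalue in the open right half-plane, which includes double integrators. Both designs keep every agent and the center close to their undisturbed trajectories for all time. Finally, for damped second-order agents, switching topologies are shown to destroy this uniformity at every order of the proposed observer.

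## 1. Introduction

Consensus-based formation control steers each agent by its state relative to its neighbors [2], and it extends to shapes that change with time [3]. Wang, Xi, He and Liu [1] added disturbance rejection for second-order agents. Each agent runs an extended state observer (ESO) [4] on its own motion and subtracts the estimate from its input. They derived the term by which the estimation residual moves the formation center, and argued that a large observer bandwidth makes the formation error small.

In that design, the coupling gain depends on the Laplacian spectrum, the required bandwidth depends on the whole graph, and no bound is given for the displacement of the center. This leaves a basic question open. Can one protocol be tuned once, from the agent model alone, so that it protects both the shape and the center of the formation on every network?

Most known results point to a negative answer. Identical time-invariant controllers amplify disturbances along predecessor-following chains of double integrators [5], and second-order consensus loses stability on large directed cycles [6]. With relative sensing alone, even nonlinear homogeneous digital controllers are not string stable [7]. Standard bounds for consensus under bounded errors depend on the spectrum of the graph [8, 9].

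The closest positive results give different guarantees. Serial consensus [10] stabilizes integrator chains on all rooted digraphs by using multi-hop signals. Scalable input-to-state stability [11] gives size-independent bounds about a fixed reference, so the center is not free. Liu, Saberi and Stoorvogel [12] design graph-independent linear protocols for a class of undisturbed agents and prove necessity in the single-input single-output case. Stoorvogel, Saberi and Nojavanzadeh [13] note that the tuning of linear almost-synchronization designs depends on the graph. Their adaptive nonlinear protocols need no local measurement, but they bound only the weighted disagreement with neighbors, and not the global error or the center.

Compared with these works, the present paper makes three contributions, under the assumptions of Section 2. Firstly, it gives a necessary and sufficient condition for graph-independent accuracy by time-invariant linear protocols, for any number of inputs. Secondly, for single-input agents it characterizes all such protocols. Three copies of each undamped center mode are needed: with one copy the worst-case error among $N$ agents is at least of order $N$, and with two it is at least of order $\log N$. Thirdly, it shows that periodic linear protocols remove every obstruction except exponential instability. In particular, double integrators that measure their own velocity can keep a moving formation with a graph-independent global error and no communication.

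Several tools are borrowed. Higher-order ESOs are standard [14]. Removing the residual from selected frequencies is the noise-shaping idea of sigma-delta modulation [15]. Lemma 2 is a version of classical estimates for difference schemes [16], and the periodic design uses generalized holds [17].

Section 2 describes the problem. Section 3 derives the restrictions imposed by the center modes, and Section 4 gives the designs. Section 5 treats second-order agents and switching topologies. Section 6 concludes.

**Notations.** The maximum norm of a vector is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|\omega\|_\infty=\sup_t|\omega(t)|$. For a stable proper transfer matrix, $\|\cdot\|_1$ is the $L_\infty$-induced norm. The spectral radius is $\operatorname{spr}$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ may change from line to line and never depend on the graph.

## 2. Problem description

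Consider $N\ge2$ agents
$$\dot x_i=Ax_i+B(\bar u_i+\omega_i),\qquad x_i\in\mathbb R^d,\quad \bar u_i,\omega_i\in\mathbb R^m, \tag{1}$$
where $(A,B)$ is controllable, $B$ has a left inverse $B^+$, and $\omega_i$ is bounded and measurable. The formation $f_1(t),\dots,f_N(t)$ is assumed feasible, meaning that $\dot f_i-Af_i\in\operatorname{Im}B$. With $\xi_i=x_i-f_i$ and $\bar u_i=u_i+B^+(\dot f_i-Af_i)$, the error dynamics and the network measurement are
$$\dot\xi_i=A\xi_i+B(u_i+\omega_i),\qquad e_i=\sum_jw_{ij}(\xi_j-\xi_i). \tag{2}$$

Let $\mathbb G$ be the set of all weighted digraphs, of any size, that have a spanning tree and satisfy $\sum_jw_{ij}\le1$. Each agent can enforce this bound by rescaling its own weights. For the Laplacian $L$ of such a graph, $\Pi=I-L$ is stochastic. The eigenvalue $0$ of $L$ is simple, with a left eigenvector $\varpi$ that is a probability vector, and all other eigenvalues have positive real parts. The formation center function is $c(t)=\sum_i\varpi_i\xi_i(t)$.

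A *protocol* is a finite-dimensional linear system, the same for all agents, with input $(\xi_i,e_i)$ and output $u_i$. It is *periodic* if its coefficients are piecewise continuous and $h$-periodic, with linear resets of its state allowed at multiples of $h$. Let $\chi_i$ collect $\xi_i$ and the protocol state.

The necessary conditions below allow the protocol to read all of $\xi_i$. The designs read only $A\xi_i$, $v_i=B^+\xi_i$ and $e_i$. For the model of [1], these are the signals already used there. For a double integrator, the only local signal is the velocity.

**Definition 1.** A protocol is *admissible* if it has two properties.

- **(D1)** On every graph in $\mathbb G$, with $\omega=0$ and any initial states, $\chi_i-\chi_j\to0$ for all $i,j$.
- **(D2)** Every solution of $\dot c=Ac$ is the $\xi$-trajectory of an isolated undisturbed agent, for a suitable initial protocol state.

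Let $\xi^\circ$ be the undisturbed trajectory with the same initial states as $\xi$. The *network gain* is
$$\Gamma=\sup_{G\in\mathbb G}\ \sup_{\|\omega\|_\infty\le1}\|\xi-\xi^\circ\|_\infty .$$
System (1) is *uniformly formation-reachable* by a class of protocols if, for every $\varepsilon>0$, the class contains an admissible protocol with $\Gamma\le\varepsilon$.

Condition (D2) leaves the center free, as in [1]. If $c^\circ$ is the undisturbed center, an admissible protocol guarantees on every graph that
$$\limsup_{t\to\infty}|x_i-f_i-c^\circ|\le\Gamma\|\omega\|_\infty,\qquad \|c-c^\circ\|_\infty\le\Gamma\|\omega\|_\infty . \tag{3}$$
The undisturbed transient may still depend on the graph.

Under a time-invariant protocol, an agent has the form
$$\dot\chi_i=\mathcal A\chi_i+\mathcal Be_i+\mathcal E\omega_i,\qquad \xi_i=\mathcal C\chi_i .$$
Condition (D1) holds exactly when $\mathcal A-\lambda\mathcal B\mathcal C$ is Hurwitz for every nonzero Laplacian eigenvalue $\lambda$ that occurs in $\mathbb G$. This includes $\lambda=1$, so
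$$T(s)=\mathcal C(sI-\mathcal A+\mathcal B\mathcal C)^{-1}\mathcal B,\qquad F(s)=\mathcal C(sI-\mathcal A+\mathcal B\mathcal C)^{-1}\mathcal E \tag{4}$$
are stable and strictly proper.

**Lemma 1.** *An admissible time-invariant protocol satisfies $\Gamma\le\sum_{n\ge0}\|T^nF\|_1$. On the directed chain with unit weights, zero initial states and $\omega_1=0$,*
$$\sup_{\|\omega\|_\infty\le1}\|\xi_N-\xi_1\|_\infty\ge\frac1d\sum_{n=0}^{N-2}\|T^nF\|_1 .$$
*Hence $\Gamma<\infty$ if and only if the series converges.*

*Proof.* Since $e_i=\sum_j\Pi_{ij}\xi_j-\xi_i$, the deviation $\Delta=\xi-\xi^\circ$ solves the Volterra equation $\Delta=(\Pi\otimes T)\Delta+(I\otimes F)\omega$. Its solution is
$$\Delta=\sum_{n\ge0}(\Pi^n\otimes T^nF)\,\omega,$$
and $\|\Pi^n\|=1$ gives the upper bound.

On the chain, $\xi_1=0$ and $\xi_N=\sum_{n\le N-2}T^nF\omega_{N-n}$. The disturbances can be chosen independently, so the peak gain to one component of $\xi_N$ is the sum of the norms of the corresponding rows. Averaging over the $d$ components gives the lower bound. ∎

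Next, let $\tau$ be a stable strictly proper scalar function with $|\tau(\mathrm iy)|\le1$ for real $y$. Its *contact set* $\mathcal Y=\{y:|\tau(\mathrm iy)|=1\}$ is finite. At $y_0\in\mathcal Y$, write
$$\log\frac{\tau(\mathrm i(y_0+y))}{\tau(\mathrm iy_0)}=\mathrm i\gamma y+\sum_{l\ge2}c_ly^l,\qquad\gamma\in\mathbb R .$$
Let $b$ be the first index with $\operatorname{Re}c_b\ne0$, and let $b'$ be the first with $c_{b'}\ne0$. Then $2\le b'\le b$, the index $b$ is even, and $\operatorname{Re}c_b<0$.

**Lemma 2** (cf. [16]). *Let $\phi\ne0$ be stable and proper. For $y_0\in\mathcal Y$, let $k\ge0$ be the order of the zero of $\phi$ at $\mathrm iy_0$, and put*
$$\kappa=\min_{y_0\in\mathcal Y}\frac{2k+b'-b}{2b}. \tag{5}$$
*Then $cn^{-\kappa}\le\|\tau^n\phi\|_1\le Cn^{-\kappa}$ for $n\ge1$. If $\mathcal Y$ is empty, the norms decay exponentially.*

*Proof.* The Carlson–Beurling inequality states that $\|g\|_{L_1}^2\le C\|\hat g\|_{L_2}\|\hat g'\|_{L_2}$. Split the frequency response of $\tau^n\phi$ by a fixed smooth partition of unity. On the part away from $\mathcal Y$, $|\tau|$ is bounded by a constant below one. Both $L_2$ norms of this part therefore decay exponentially.

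For the part near $y_0$, move $y_0$ to the origin and remove the factor $e^{\mathrm in\gamma y}$. Neither step changes the $L_1$ norm in time. The result satisfies
$$|\hat g|\le C|y|^ke^{-cny^b},\qquad |\hat g'|\le C\big(k|y|^{k-1}+|y|^k+n|y|^{k+b'-1}\big)e^{-cny^b}.$$
Put $\rho=n^{-1/b}$ and $\Lambda=n\rho^{b'}\ge1$. Then $\|\hat g\|_{L_2}\le C\rho^{k+1/2}$ and $\|\hat g'\|_{L_2}\le C\Lambda\rho^{k-1/2}$. Hence
$$\|g\|_{L_1}\le C\rho^k\Lambda^{1/2}=Cn^{-(2k+b'-b)/(2b)} .$$

For the lower bound, it suffices to consider large $n$. Multiply the shifted frequency response by $\theta(y/\rho)$, where $\theta$ is a fixed smooth bump supported in $[1,2]$. The resulting function $g$ satisfies $\|g\|_{L_1}\le C\|\tau^n\phi\|_1$ and $\|g\|_{L_2}^2\ge c\rho^{2k+1}$. Moreover,
$$\|g\|_{L_\infty}\le C\rho^{k+1}\Lambda^{-1/2}.$$
If $b'=b$, then $\Lambda=1$ and this follows by taking absolute values in the inversion integral. If $b'<b$, the phase of that integral has second derivative at least $c\Lambda\rho^{-2}$ in modulus, and its amplitude has supremum and total variation $O(\rho^k)$. The bound is then van der Corput's second-derivative estimate [18, Ch. VIII]. Finally,
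$$\|g\|_{L_1}\ge\|g\|_{L_2}^2/\|g\|_{L_\infty}\ge c\rho^k\Lambda^{1/2}.\qquad\blacksquare$$

## 3. Formation center modes

This section shows how the free modes of the center restrict first the agent and then the observer.

**Theorem 1.**

1. *If an admissible periodic or time-invariant protocol exists, then $A$ has no eigenvalue with positive real part.*
2. *If an admissible time-invariant protocol exists, then every imaginary eigenvalue of $A$, including $0$, has algebraic multiplicity at most $m$.*

*Proof.* (1) Let one agent follow a root with weight $w\in(0,1]$, and let the root rest at $\chi_1=0$. By (D1), the monodromy matrix of the follower has spectral radius below one. Letting $w\to0$ shows that the spectral radius for an isolated agent is at most one. Its motions therefore grow at most polynomially, and (D2) gives the claim.

(2) Directed cycles with weight $w\in(0,1]$ have the eigenvalues $w(1-e^{2\pi\mathrm il/N})$, which are dense in the disc $|\lambda-1|\le1$. Thus $\mathcal A-\lambda\mathcal B\mathcal C$ has no eigenvalue with positive real part for any $\lambda$ in this disc. By (4),
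$$\det(sI-\mathcal A+\lambda\mathcal B\mathcal C)=\det(sI-\mathcal A+\mathcal B\mathcal C)\,\det\big(I-(1-\lambda)T(s)\big). \tag{6}$$
It follows that $\operatorname{spr}T(s)<1$ for $\operatorname{Re}s>0$.

The spectral radius of an analytic matrix function is subharmonic [19]. Fix $\nu\in\mathbb R$ and consider the annulus $\frac12\le|s-1-\mathrm i\nu|\le1$. Here $\operatorname{spr}T\le1$ on the outer circle and $\operatorname{spr}T\le1-c$ on the inner circle. The maximum principle gives
$$\operatorname{spr}T(s)\le1+c\log_2|s-1-\mathrm i\nu| .$$
In particular, $\operatorname{spr}T(\mathrm i\nu+x)\le1-cx$ for $0<x<\frac12$.

By (2), the columns of $T(s)$ lie in $(sI-A)^{-1}\operatorname{Im}B$. Hence $T(s)$ has at most $m$ nonzero eigenvalues, and
$$|\det(I-T(\mathrm i\nu+x))|\ge(cx)^m . \tag{7}$$
By (6) with $\lambda=0$, the multiplicity of $\mathrm i\nu$ as an eigenvalue of $\mathcal A$ is at most $m$.

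The subspace $\{\chi:\mathcal Ce^{\mathcal At}\chi=e^{At}\mathcal C\chi\text{ for all }t\}$ is $\mathcal A$-invariant. On it, $\mathcal C\mathcal A=A\mathcal C$, and $\mathcal C$ maps it onto $\mathbb R^d$ by (D2). Therefore $\det(sI-A)$ divides $\det(sI-\mathcal A)$, which proves the claim. ∎

For $m=1$, the columns of $T$ and $F$ lie on one line. Thus $T^nF=\tau^nF$ with $\tau=\operatorname{tr}T$, and the proof above gives $|\tau(\mathrm iy)|\le1$. Also $F\neq0$, because $sF(s)\to B$ as $s\to\infty$.

**Theorem 2.** *Let $m=1$ and consider any admissible time-invariant protocol. At each contact point $y_0$ of $\tau$, let $k$ be the order of the zero of the vector $F$ at $\mathrm iy_0$. Then $\Gamma<\infty$ if and only if*
$$2k+b'>3b\quad\text{at every contact point.} \tag{8}$$
*If $\mathrm i\nu$ is an eigenvalue of $A$, then $\nu$ is a contact point, and (8) forces $k\ge3$ there. If $k=2$ at $\nu$, the worst-case formation error on the chain is at least $c\log N$. If $k\le1$ at $\nu$, the steady-state error on the cycle is at least $cN^{2-k}$ for large $N$. Both bounds refer to $\|\omega\|_\infty\le1$, and $c$ depends on the protocol.*

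*Proof.* Apply Lemma 2 to the nonzero components of $F$. By Lemma 1, $\Gamma$ is finite exactly when $\kappa>1$ or there is no contact point. This is (8). Since $b'\le b$, condition (8) implies $k>b\ge2$.

An eigenvalue $\mathrm i\nu$ of $A$ is an eigenvalue of $\mathcal A$, so (6) gives $\tau(\mathrm i\nu)=1$. If $k=2$ there, then $\kappa\le k/b\le1$, and Lemma 1 gives the bound $c\log N$.

By (7), the zero of $1-\tau$ at $\mathrm i\nu$ is simple, so $\gamma\ne0$. For large $N$ there is therefore a frequency $y$ such that
$$c/N\le|y-\nu|\le C/N,\qquad\tau(\mathrm iy)=|\tau(\mathrm iy)|e^{-2\pi\mathrm i/N}.$$
Let agent $j$ follow agent $j+1$ modulo $N$ with unit weight, and take $\omega_j=\cos(yt+2\pi j/N)$. This input excites only disagreement modes, which are stable by (D1). The response has zero mean over the agents and steady-state amplitude
$$\frac{|F(\mathrm iy)|}{1-|\tau(\mathrm iy)|}\ge\frac{cN^{-k}}{CN^{-2}}.\qquad\blacksquare$$

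Thus a follower must be able to reject $t^2\cos\nu t$, although the actual disturbances are bounded.

## 4. Robust time-varying formation design

This section shows that the conditions of Theorem 1 are sufficient. Throughout, $A$ has no eigenvalue with positive real part.

### 4.1. Time-invariant design

Let $\mu_\nu$ be the algebraic multiplicity of the eigenvalue $\mathrm i\nu$, and assume that $\mu=\max_\nu\mu_\nu\le m$. Put $\mu=0$ if $A$ is Hurwitz. Let $\mathcal R$ be the ring of real, stable, proper rational functions.

*Time-Invariant Formation Design Algorithm*

**Step 1.** Choose $K_0$ so that $A_0=A+BK_0$ is Hurwitz, and put $M=I+K_0(sI-A_0)^{-1}B$. Then $\det M=\det(sI-A)/\det(sI-A_0)$. The positive partial multiplicities of $M$ at $\mathrm i\nu$, that is, its local Smith exponents, therefore sum to $\mu_\nu$. Cut $\{1,\dots,\mu_\nu\}$ into consecutive blocks of these lengths, in the same way for $\nu$ and $-\nu$.

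**Step 2.** For $j=1,\dots,m$, put
$$q_j(s)=\prod_{\nu:\ \mu_\nu\ge j}(s-\mathrm i\nu),\qquad\tau_j=\frac{q_j'}{q_j+q_j'} .$$
Let $\Theta$ be the upper bidiagonal matrix with diagonal $\tau_1,\dots,\tau_m$ and
$$\Theta_{j,j+1}=\frac1{s+1}\prod_{\nu\in V_j}\Big(\frac{s-\mathrm i\nu}{s+1}\Big)^{m+1}\quad(j<\mu),\qquad\Theta_{j,j+1}=0\quad(j\ge\mu).$$
Here $V_j$ consists of the eigenfrequencies $\nu$ for which $j$ and $j+1$ do not lie in a common block.

**Step 3.** Find $U,V$, invertible over $\mathcal R$, with $M=V(I-\Theta)U$. Set
$$K(s)=V\Theta UB^+(sI-A_0).$$

**Step 4.** Let $q=q_1$, or $q=s$ if $\mu=0$. Put $k=2\mu+1$ and $r=k\deg q$. For a bandwidth $\sigma\ge1$, put $\beta=(r+1)\sigma$ and $\varrho=(s+\sigma)^{r+1}-(s+\beta)q^k$. With a minimal realization of $K$, use
$$\begin{aligned}u_i&=K(s)e_i-z_i,\\ \dot g_i&=z_i+u_i+B^+A\xi_i-\beta(g_i-v_i),\\ z_i&=-\frac{\varrho(s)}{q(s)^k}(g_i-v_i).\end{aligned} \tag{9}$$

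The roots of $q$ sum to zero, so $\deg\varrho<r$, and the last filter has $r$ extended states per input. The observer error system is driven only by $\omega_i$ and has all its poles at $-\sigma$. From zero initial error,
$$\omega_i-z_i=\Phi(s)\omega_i,\qquad\Phi=\frac{(s+\beta)q^k}{(s+\sigma)^{r+1}}. \tag{10}$$
The choice $q=s$, $k=1$ gives the ESO of [1].

**Theorem 3.** *Suppose that $A$ has no eigenvalue with positive real part and that $\mu\le m$. Then the algorithm can be carried out, and protocol (9) is admissible with*
$$\Gamma\le C/\sigma\qquad(\sigma\ge1),$$
*where $C$ depends only on the agent model and the choices in Steps 1–3. If $g_i(0)=v_i(0)$ and the other protocol states start at zero, then $c^\circ(t)=e^{At}c(0)$.*

*Proof.* **The functions $\tau_j$.** If $q_j=1$, then $\tau_j=0$. Otherwise $q_j$ has simple roots, and $q_j'/q_j=\sum(s-\mathrm i\nu)^{-1}$ has nonnegative real part on the closed right half-plane away from them. Therefore
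$$q_j+\lambda q_j'\ \text{ is Hurwitz whenever }\operatorname{Re}\lambda>0. \tag{11}$$
So $\Theta$ is stable and strictly proper. On the imaginary axis, $q_j'/q_j$ is imaginary, and
$$|\tau_j|^2=\frac{|q_j'|^2}{|q_j|^2+|q_j'|^2}.$$
The contact points of $\tau_j$ thus correspond to the roots of $q_j$, and $b=b'=2$ at each.

**The factorization.** The ring $\mathcal R$ is a principal ideal domain. Its nonzero elements are determined up to units by their zeros in the closed right half-plane and at infinity [20]. By the Smith form, Step 3 is possible if $M$ and $I-\Theta$ have the same partial multiplicities at all these points. Both matrices are invertible there, except at the eigenvalues $\mathrm i\nu$.

Fix $\nu$, and obtain $R_0$ from $I-\Theta$ by deleting the superdiagonal entries that vanish at $\mathrm i\nu$. These entries vanish to order $m+1$, whereas $R_0^{-1}$ has a pole of order at most $\mu_\nu\le m$. Hence $R_0^{-1}(I-\Theta)$ is analytic and invertible at $\mathrm i\nu$, and $R_0$ has the same partial multiplicities there as $I-\Theta$.

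The matrix $R_0$ is block diagonal, with the blocks of Step 1 followed by entries that do not vanish at $\mathrm i\nu$. Within a block, the diagonal entries have simple zeros and the superdiagonal entries are nonzero. The block therefore has corank one and contributes one partial multiplicity, equal to its length. These are the partial multiplicities of $M$, so $U$ and $V$ exist.

The compensator $K$ is stable and proper. The matrix $X=(sI-A_0)^{-1}BU^{-1}$ is stable and strictly proper, and it satisfies
$$(sI-A)X=BV(I-\Theta),\qquad KX=V\Theta. \tag{12}$$

**Admissibility.** By (12), $K(sI-A)^{-1}B=V\Theta(I-\Theta)^{-1}V^{-1}$. Apart from Hurwitz factors due to $K$ and the observer, the characteristic polynomial for a Laplacian eigenvalue $\lambda$ is therefore
$$\det(sI-A)\prod_j\Big(1+\lambda\frac{q_j'}{q_j}\Big)=a_H\prod_j(q_j+\lambda q_j'),$$
where $a_H$ is the Hurwitz part of $\det(sI-A)$. By (11), condition (D1) holds.

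With the stated initialization and $\omega=0$, one has $z_i=0$. An isolated agent then has $u_i=0$, which gives (D2). In a network, $\sum\varpi_ie_i=0$ implies $\sum\varpi_iu_i=0$, so $\dot c^\circ=Ac^\circ$.

**The gain.** By (12), $(sI-A+BK)X=BV$. Hence $T=XV^{-1}K$ and $F=XV^{-1}\Phi$, so that
$$T^nF=X\Theta^nV^{-1}\Phi .$$
Write $\Phi=(s+1)\psi\Psi$, where
$$\psi=\frac{q^k}{(s+1)^r},\qquad\Psi=\Big(\frac{s+1}{s+\sigma}\Big)^{r-1}\frac{s+\beta}{s+\sigma}\cdot\frac1{s+\sigma}.$$
Then $\|\Psi\|_1\le2^{r-1}(r+1)/\sigma$. Since $(s+1)X$ is stable and proper,
$$\|T^nF\|_1\le C\sigma^{-1}\|\psi\Theta^n\|_1 .$$

If $\mu=0$, then $\Theta=0$ and only the term $n=0$ remains. Otherwise, Lemma 2 gives
$$\|\tau_j^n\|_1\le C,\qquad\|\psi\tau_j^n\|_1\le C(1+n)^{-k/2}.$$
The matrix $\Theta$ vanishes outside its leading $\mu\times\mu$ block. An entry of $\Theta^n$ is thus a sum of at most $(n+1)^{\mu-1}$ products. Each product contains at most $\mu-1$ superdiagonal entries, together with powers $\tau_j^{n_j}$ satisfying $\sum_{j\le\mu} n_j\ge n-\mu+1$. Attaching $\psi$ to the largest power gives
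$$\|\psi\Theta^n\|_1\le C(1+n)^{\mu-1-k/2}=C(1+n)^{-3/2}.$$
Lemma 1 now yields $\Gamma\le C/\sigma$. ∎

### 4.2. Periodic design

Over one sampling period, a controllable agent can move its state in any direction. This removes the rank restriction behind Theorem 1(2). Square brackets denote values at the times $lh$.

*Periodic Formation Design Algorithm*

**Step 1.** Choose $h\in(0,1]$. Put $k=2d+1$, $S=e^{Ah}$ and $W_h=\int_0^he^{At}BB^Te^{A^Tt}dt$.

**Step 2.** At time $lh$, with $l\ge1$, compute the effect of the disturbance over the last period:
$$\delta_i[l-1]=\xi_i[l]-S\xi_i[l-1]-\vartheta_i[l-1].$$
Initialize $\delta_i[l]=0$ for $l<0$.

**Step 3.** Set
$$\vartheta_i[l]=\tfrac12Se_i[l]+\sum_{j=1}^k\binom kj(-S)^j\delta_i[l-j]. \tag{13}$$

**Step 4.** On $[lh,(l+1)h)$, apply $u_i(t)=B^Te^{A^T((l+1)h-t)}W_h^{-1}\vartheta_i[l]$.

Step 2 needs only the local signals $A\xi_i$ and $v_i$. Indeed, $(S-I)\xi_i=\big(\int_0^he^{At}dt\big)A\xi_i$, and
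$$\xi_i[l]-\xi_i[l-1]=(I-BB^+)\int_{(l-1)h}^{lh}A\xi_i\,dt+B\big(v_i[l]-v_i[l-1]\big).$$

**Theorem 4.** *Suppose that $A$ has no eigenvalue with positive real part. Then the periodic protocol is admissible and*
$$\Gamma\le Ch\qquad(0<h\le1),$$
*where $C$ depends only on $(A,B)$. With the stated initialization, $c^\circ(t)=e^{At}c(0)$.*

*Proof.* Step 4 adds exactly $\vartheta_i[l]$ to the next state. Hence
$$\delta_i[l]=\int_0^he^{A(h-t)}B\omega_i(lh+t)\,dt .$$
With $P=I-L/2=(I+\Pi)/2$, the sampled closed loop is
$$\xi[l+1]=(P\otimes S)\xi[l]+\sum_{j=0}^k\binom kj\big(I\otimes(-S)^j\big)\delta[l-j]. \tag{14}$$

**Admissibility.** If $\omega=0$, the stored values of $\delta_i$ vanish after finitely many periods, whatever the initial protocol states. Now $P^l\to\mathbf 1\varpi^T$ exponentially, while $S^l$ grows at most polynomially. So the sampled states synchronize and $\vartheta_i[l]\to0$. The intersample states and the stored local measurements then synchronize too, which gives (D1). Condition (D2) and the formula for $c^\circ$ follow as in Theorem 3.

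**Growth of $S^n$.** Let $|x|_h=(x^TW_h^{-1}x/h)^{1/2}$. This is the least root-mean-square value of an input that steers $0$ to $x$ in time $h$. Thus
$$|\delta_i[l]|_h\le\sqrt m\,\|\omega\|_\infty,\qquad|x|\le Ch|x|_h .$$
The next step is to show that
$$|S^nx|_h\le C(1+n)^{d-1}|x|_h\qquad(0<h\le1). \tag{15}$$
By transposition, it suffices to prove, for all $y\in\mathbb R^d$, that
$$y^TS^nW_h(S^n)^Ty\le C(1+n)^{2d-2}\,y^TW_hy .$$
This follows if each component $\varphi(t)$ of $B^Te^{A^Tht}y$ satisfies
$$\int_n^{n+1}|\varphi|^2dt\le C(1+n)^{2d-2}\int_0^1|\varphi|^2dt .$$

Let $a_1,\dots,a_d$ be the eigenvalues of $A$. Put $\varphi_0=\varphi$ and $\varphi_j=\varphi_{j-1}'-ha_j\varphi_{j-1}$. Then $\varphi_d=0$ by the Cayley–Hamilton theorem. Since $\operatorname{Re}a_j\le0$,
$$|\varphi_{j-1}(t)|\le|\varphi_{j-1}(0)|+\int_0^t|\varphi_j| .$$
Consequently, $|\varphi(t)|\le C(1+t)^{d-1}\max_j|\varphi_j(0)|$. The linear map from $(\varphi_j(0))_{j<d}$ to $\varphi\in L_2(0,1)$ is injective and depends continuously on $h\in[0,1]$. By compactness, $\max_j|\varphi_j(0)|\le C\|\varphi\|_{L_2(0,1)}$ uniformly in $h$. This proves (15).

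**The gain.** Solving (14) for $\Delta=\xi-\xi^\circ$ gives
$$\Delta[l+1]=\sum_{n=0}^l(G_n\otimes S^n)\delta[l-n],\qquad\sum_{n\ge0}G_n\zeta^n=(1-\zeta)^k(I-\zeta P)^{-1}.$$
Here $\|G_n\|\le2^k$ for all $n$, and $G_n=P^{n-k}(P-I)^k$ for $n\ge k$. Expanding in powers of the stochastic matrix $\Pi$ yields
$$\|P^n(P-I)\|\le2^{-n-1}\sum_j\Big|\binom n{j-1}-\binom nj\Big|=2^{-n}\binom n{\lfloor n/2\rfloor}\le\frac C{\sqrt{1+n}} .$$
Splitting $P^{n-k}$ among the $k$ factors $P-I$ gives $\|G_n\|\le C(1+n)^{-k/2}$. Together with (15) and $k=2d+1$, this implies
$$|\Delta_i[l]|_h\le C\|\omega\|_\infty\sum_{n\ge0}(1+n)^{-3/2}\le C\|\omega\|_\infty .$$
By (13) and (15), the deviation of $\vartheta_i[l]$ obeys a bound of the same form. The deviation of $u_i$ therefore has root-mean-square value at most $C\|\omega\|_\infty$ on each period. Variation of constants over one period gives $|\Delta_i(t)|\le Ch\|\omega\|_\infty$ for all $t$. ∎

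### 4.3. Solvability and robustness

Theorems 1, 3 and 4 combine into the main result.

**Corollary 1.** *Under the assumptions of Section 2, system (1) is uniformly formation-reachable*

1. *by periodic protocols if and only if $A$ has no eigenvalue with positive real part;*
2. *by time-invariant protocols if and only if, in addition, every imaginary eigenvalue of $A$ has algebraic multiplicity at most $m$.*

The tolerance to unknown dynamics is also independent of the graph.

**Corollary 2.** *Suppose that, along a solution, the disturbance satisfies*
$$|\omega(t)|\le\bar\omega+\ell\sup_{t'\le t}|\xi(t')-\xi^\circ(t')|,\qquad \Gamma\ell<1 .$$
*Then $\|\xi-\xi^\circ\|_\infty\le\Gamma\bar\omega/(1-\Gamma\ell)$.*

*Proof.* By causality, the supremum $D$ of $|\xi-\xi^\circ|$ on any finite interval $[0,t]$ satisfies $D\le\Gamma(\bar\omega+\ell D)$. ∎

This covers unknown, heterogeneous and physically coupled nonlinear terms that are $\ell$-Lipschitz in the maximum norm and bounded by $\bar\omega$ along $\xi^\circ$.

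**Remark 1.** Some local measurement is indispensable. If a protocol reads only $e_i$, a disturbance common to all agents is invisible and acts in open loop. Then $\Gamma=\infty$ whenever $A$ has an imaginary eigenvalue.

## 5. Second-order examples

The examples are analytical. Each coordinate of the model in [1] is
$$\dot p_i=v_i,\qquad\dot v_i=\alpha_pp_i+\alpha_vv_i+u_i+\omega_i .$$

### 5.1. Fixed topologies

Corollary 1 settles the whole parameter plane.

| Parameters | Graph-independent linear design |
|---|---|
| $\alpha_p<0,\ \alpha_v<0$ | (9) with $K=0$, $q=s$, $k=1$ |
| $\alpha_p=0,\ \alpha_v<0$ | (9) with $K=[-\alpha_v,\,1]$, $q=s$, $k=3$ |
| $\alpha_p=-\nu^2<0,\ \alpha_v=0$ | (9) with $K=[0,\,2]$, $q=s^2+\nu^2$, $k=3$ |
| $\alpha_p=\alpha_v=0$ | periodic design with $k=5$; no time-invariant design |
| $\alpha_p>0$ or $\alpha_v>0$ | no periodic or time-invariant design |

In the second and third rows, write $s^2-\alpha_vs-\alpha_p=a_Hq$. The identities (12) hold with
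$$V=1,\qquad\Theta=\frac{q'}{q+q'},\qquad X=\frac{[1,\,s]^T}{a_H(q+q')},$$
so the proof of Theorem 3 applies to these static gains. By Theorem 2, $k=3$ cannot be lowered. In the second row, the observer of [1] has $k=1$ and gives an error of at least order $N$ at any fixed bandwidth.

The numerical example of [1] belongs to the third row, with $\nu=0.1$. Its observer has $\Phi(0.1\mathrm i)\ne0$, and its center position obeys $\ddot c_p+0.01c_p=\Phi\sum_i\varpi_i\omega_i$. The bounded disturbance $\omega_i=\sin0.1t$ therefore makes the center unbounded at every bandwidth. Thus the boundedness assertion in [1, Theorem 2] needs a further hypothesis. The design in the table removes this resonance.

For double integrators, Step 4 of the periodic design reads
$$u_i(lh+t)=\frac{6\vartheta_{ip}[l]}{h^2}\Big(1-\frac{2t}h\Big)+\frac{2\vartheta_{iv}[l]}h\Big(\frac{3t}h-1\Big),\qquad0\le t<h .$$
The position component of a state $x$ is at most $h^2|x|_h$. The proof of Theorem 4 therefore gives position deviations $O(h^2\|\omega\|_\infty)$ and velocity deviations $O(h\|\omega\|_\infty)$ on every graph. These orders are unavoidable even for one agent whose input is fixed at the start of each period, because the disturbances $\pm\bar\omega$ lead to positions $\bar\omega h^2$ apart and velocities $2\bar\omega h$ apart.

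### 5.2. Switching topologies

The restriction to fixed graphs matters. Take the second row of the table, but allow any observer order $k\ge1$. For $\eta_i=\xi_{iv}-\alpha_v\xi_{ip}$ and a piecewise constant Laplacian,
$$\dot\eta=-L(t)\eta+\Phi\omega . \tag{16}$$
Positions and velocities are obtained from $\eta$ by fixed stable filters. Assume zero initial states, and put $\zeta=(\Phi/s)\omega$. By (10),
$$\|\zeta\|_\infty\le Z:=2^{k-1}(k+1)\|\omega\|_\infty/\sigma .$$

**Theorem 5.** *The following statements hold for (16), for every $k\ge1$ and $\sigma\ge1$.*

1. *If all the Laplacians share a left null probability vector $\varpi$, then $|\varpi^T\eta|\le Z$ under any switching. If two graphs in $\mathbb G$ on the same nodes have different vectors $\varpi$, then under periodic alternation between them, with any dwell time, some sinusoidal disturbance makes $\eta$ unbounded.*
2. *If all the graphs are balanced, connected or not, then $\|\eta\|_\infty\le NZ$ under any switching. For fixed $k$ and $\sigma$, a formation error linear in $N$ occurs on a periodically switching, jointly connected undirected graph.*

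*Proof.* (1) In the first case, $\varpi^T\eta=\varpi^T\zeta$.

In the second case, the monodromy matrix of (16) is stochastic. A left fixed probability vector of this matrix generates a periodic solution of $\dot\varpi^T=\varpi^TL(t)$, and
$$\frac d{dt}\big(\varpi(t)^T\eta\big)=\varpi(t)^T\Phi\omega .$$
This solution is not constant, since it would otherwise annihilate both Laplacians. Some component $\varpi_j$ therefore has a nonzero Fourier coefficient at a frequency $y\ne0$. As $\Phi(\mathrm iy)\ne0$, a sinusoid $\omega_j$ of frequency $y$ and suitable phase gives the right-hand side a nonzero mean. Then $\varpi^T\eta$ grows linearly.

(2) Put $y=\eta-\zeta$, so that $\dot y=-L(t)\eta$ and $\sum_jy_j=0$. Fix $Z'>Z$. The claim is that
$$\sum_{j\in J}y_j\le Z'|J|(N-|J|)\qquad\text{for every set }J\text{ of agents.} \tag{17}$$
This holds initially. Suppose that it holds at $t_0$, with equality for a set $J$ of size $n$, where $0<n<N$. Comparing with $J\setminus\{j\}$ and $J\cup\{l\}$ gives
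$$y_j\ge Z'(N-2n+1)\quad(j\in J),\qquad y_l\le Z'(N-2n-1)\quad(l\notin J).$$
Hence $\eta_j>\eta_l$ near $t_0$ for all $j\in J$ and $l\notin J$. By balance, the total weights across the cut are equal in both directions, and near $t_0$
$$\frac d{dt}\sum_{j\in J}y_j=\sum_{j\in J,\ l\notin J}(w_{jl}\eta_l-w_{lj}\eta_j)\le0 .$$
So (17) persists. Applying it to singletons and their complements, and letting $Z'\downarrow Z$, gives $|y_j|\le(N-1)Z$. Thus $|\eta_j|\le NZ$.

For the lower bound, choose unit sinusoids $\omega_j$ whose steady-state responses are $\zeta_j=(-1)^ja\sin t$, where $a=|\Phi(\mathrm i)|>0$. Activate the edge $\{j,j+1\}$ with unit weight when $(-1)^j\sin t\ge\frac12$. The active edges are disjoint. On an active edge, $y_j+y_{j+1}$ is constant, and in steady state the gap $g=y_{j+1}-y_j$ obeys
$$\dot g=-2\big(g-2a|\sin t|\big).$$
The map of $g$ over one activation therefore has a fixed point $g_*\ge a$. This gives a periodic solution with all gaps equal to $g_*$ between activations. The monodromy matrix is stochastic and primitive, so every solution approaches this one up to a common constant. Along the multiples of $\pi$, $\eta_N-\eta_1$ tends to $(N-1)g_*$. ∎

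## 6. Conclusions

For identical controllable agents with matched disturbances on fixed digraphs, graph-independent robust formation by linear protocols is decided by the spectrum of the agent and its number of inputs. Time-invariant protocols need at least as many inputs as the multiplicity of each undamped center mode. With one input, they also need three copies of that mode in the disturbance compensation. Periodic protocols need only the absence of exponentially growing modes. In both cases one tuning bounds the ultimate formation error and the displacement of the center on all networks in $\mathbb G$.

The bounds assume exact measurements and unconstrained inputs, and they do not make the undisturbed transient independent of the graph. The observer orders $2\mu+1$ for $\mu>1$ and $2d+1$ for the periodic design are proved sufficient only.
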